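# Minimax rates for the covariance estimation of Itô semimartingales with rough volatility and rough jump compensators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much regularity in time is needed to estimate the co-integrated volatility of a two-dimensional Itô semimartingale from $n$ equidistant, noise-free observations. The characteristics are bounded, the jumps have activity at most $\beta\in(1,2]$, and the co-jumps have activity at most $r\in(0,\beta)$. The spot covariance is $H$-Hölder and the marginal jump compensators are $G$-Hölder, with $H,G\in[0,1]$. For all these parameters we find the minimax rate, up to an arbitrarily small power of $n$. It is $n^{-\min(1/2,\kappa)}$, where $\kappa$ is the smallest of five explicit fractions. For $r\ge1$, the exponent $1-r/2$ known for Lévy processes survives if and only if $\min(H,G)\ge(\beta-r)/2$. Stochastic volatility alone can cost a power of $n$, even when the jumps are those of a Lévy process. If $\kappa>1/2$ and $\beta<2$, our estimator has the same limit law as the realized covariance of the unobserved continuous part. No stable-like or symmetry assumption on the small jumps is needed.

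## 1. Introduction

Two asset prices can move together through their Brownian parts or through simultaneous jumps. The first kind of dependence is measured by the co-integrated volatility $C^{12}$, and a basic task of high-frequency statistics is to separate it from the second. The task is hardest when the jumps have infinite variation, because many small jumps then resemble a Brownian motion.

For a single process the limits are well understood. If the jump activity is at most $r$, Jacod and Reiß (2014) show that the minimax rate for the integrated variance of a Lévy process is

$$n^{-1/2}\vee(n\log n)^{-(2-r)/2}.\tag{1.1}$$

They also show that truncated realized variance comes within any power of $n$ of this rate for Itô semimartingales with bounded characteristics. Liu (2026) proves that the logarithmic gain is lost in this larger class. Time variation of the characteristics thus leaves the exponent unchanged. Efficient estimators for $r>1$ are available when the small jumps are stable-like; see Jacod and Todorov (2014), Mies (2020) and Boniece, Figueroa-López and Han (2022).

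For two processes, Mancini and Gobbi (2012) and Mancini (2017) study the truncated realized covariance. With stable small jumps of infinite variation, it is efficient only when their activity is moderate. Papagiannouli (2020) observed that, for Lévy processes, only the co-jumps matter. Her spectral estimator of $C^{12}$ attains (1.1) under the condition

$$\int\big(1\wedge|x_1x_2|^{r/2}\big)F(dx)\le M\tag{1.2}$$

on the Lévy measure, whatever the activity index of each component. She left open whether this rate persists for Itô semimartingales. For covariance, this asks whether idiosyncratic jumps remain harmless once volatility and jump intensities are stochastic.

Our aim is to answer this question at every level of regularity. We consider Itô semimartingales with bounded characteristics, jump activity at most $\beta\in(1,2]$ and co-jump activity at most $r\in(0,\beta)$. The spot covariance is $H$-Hölder in time and the marginal jump compensators are $G$-Hölder. Put $p=1-\beta/2$, $q=1-r/2$ and

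$$\Phi(a,b)=\min\big\{q(1-a-b),\ \ G+p+(\beta-1)a,\ \ H+p+\beta a,\ \ H+2p+(\beta-1)a+(\beta+1)b\big\},\tag{1.3}$$

$$\kappa=\max_{a,b\ge0}\Phi(a,b).$$

We prove that the minimax exponent on this class is $\min(1/2,\kappa)$. Lemma 5.1 gives $\kappa$ in closed form. On the same classes, the following statements hold.

- For $r\ge1$, the Lévy exponent $1-r/2$ is retained exactly when $\min(H,G)\ge(\beta-r)/2$.
- If $H\ge G$, the exponent is $1/2$ exactly when $r\le1$ and $G\ge r(\beta-1)/(4-2r)$.
- With Lévy jumps and arbitrary bounded volatility, the exponent is below $1/2$ whenever $r(1+\beta)>2$. This includes cases with summable co-jumps.
- If $\kappa>1/2$ and $\beta<2$, our estimator has the same limit law as realized covariance without jumps. For $r<1$ and $\beta<2$, this also holds when the characteristics are only $1/2$-Hölder in mean square.

The estimator truncates the increments outside a cross-shaped region and extrapolates over several time steps. Extrapolation over time steps is borrowed from Stanton (1997), and the use of slowly growing coarse scales from Zhang (2006). The lower bound matches characteristic functions on a growing disc, as Jacod and Reiß (2014) do on an interval. One of its constructions lets the jump intensity react to the price within a sampling interval. Liu (2026) uses this idea in one dimension, and also studies how time regularity of the compensator affects volatility of volatility and leverage. Two further constructions let the volatility react to one jump or to a pair of jumps.

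Sections 2 and 3 give the model and the assumptions. Section 4 defines the estimator and states the results. Section 5 computes the exponent. The upper and lower bounds are proved in Sections 6 and 7, and Section 8 compares the rates.

## 2. The underlying model

On a filtered probability space, let $X=(X^1,X^2)$ be given by

$$X_t=X_0+\int_0^t m_s\,ds+X^c_t+\int_0^t\!\!\int x\,(\mu-\tilde\mu)(ds,dx)+X^\circ_t,\qquad t\in[0,1].\tag{2.1}$$

Here $X^c$ is a continuous local martingale with quadratic variation $\int_0^tc_s\,ds$. The integer-valued random measure $\mu$ has compensator $\tilde\mu=F_t(dx)\,dt$, with $F_t$ carried by the unit ball. The processes $m$, $c$ and $F$ are predictable. The process $X^\circ$ is adapted and piecewise constant, with finitely many jumps, whose number we denote by $N^\circ$. Every Itô semimartingale has this form, with the large jumps collected in $X^\circ$.

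We observe $X_{i/n}$ for $i=0,\dots,n$. The target is

$$C^{12}=\int_0^1c^{12}_t\,dt.$$

No independence between the characteristics and the driving noises is assumed.

## 3. Assumptions

Throughout, $1<\beta\le2$, $0<r<\beta$, $H,G\in[0,1]$ and $M>0$. Hence $0\le p<q<1$. The pathwise bounds below hold almost surely, for all times.

**Assumption (1-M).** $\ \|m_t\|+\|c_t\|+\int\|x\|^\beta F_t(dx)\le M$ and $\mathbb EN^\circ\le M$.

**Assumption (2-M).** $\ \int|x_1x_2|^{r/2}F_t(dx)\le M$.

Assumption (2-M) is the co-jump condition (1.2). Uniform statements also need some bound on the marginal jumps, since tiny jumps along the axes can imitate Brownian noise of any size. The choice $\beta=2$ places no restriction on their activity index.

We compare compensators through their marginals, using a distance of the type introduced by Zolotarev (1976):

$$d_\beta(F,F')=\max_{j=1,2}\ \sup_g\Big|\int g(x_j)\,(F-F')(dx)\Big|.$$

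The supremum runs over $g\in C^1(\mathbb R)$ with $g(0)=g'(0)=0$ and $|g'(s)-g'(t)|\le|s-t|^{\beta-1}$.

**Assumption (3-M).** $\ \|c_t-c_s\|\le2M|t-s|^H$ and $d_\beta(F_t,F_s)\le2M|t-s|^G$.

For $H=0$ the first inequality follows from (1-M), and for $G=0$ so does the second.

**Example 3.1.** Let $F$ be a Lévy measure on the unit ball with $\int\|x\|^\beta F(dx)<\infty$. If $F_t=\lambda_tF$, then $d_\beta(F_t,F_s)$ is at most a constant times $|\lambda_t-\lambda_s|$. If $F_t$ is the image of $F$ under $x\mapsto(\gamma^1_tx_1,\gamma^2_tx_2)$ with $|\gamma^j_t|\le1$, it is at most a constant times $\|\gamma_t-\gamma_s\|$. This follows from $|g(\gamma y)-g(\gamma'y)|\le|\gamma-\gamma'|\,|y|^\beta$. So $G$ is the Hölder exponent of a stochastic intensity or scale. Lévy jumps satisfy the condition with $G=1$.

## 4. Theoretical results

**Definition 4.1.** The class $\mathcal S=\mathcal S_M(r,\beta,H,G)$ consists of all processes (2.1), on any filtered space, that satisfy (1-M), (2-M) and (3-M).

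Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\varrho(t)=\chi(t)+(1-\chi(t))|t|$. The tuning parameters are two exponents $a,b$ and an integer $K$ with

$$0<b<a,\qquad a+b<1,\qquad K\ge1/b.\tag{4.1}$$

With $A=n^a$ and $B=n^b$, define

$$f(x)=x_1x_2\;\chi\Big(\frac BA\,\varrho(x_1/B)\,\varrho(x_2/B)\Big).$$

This function equals $x_1x_2$ on a cross whose arms have length $A$ and width $B$ and are joined by hyperbolas.

Let $\ell=\lceil\log n\rceil$. Take the time steps $t_1=1$ and $t_j=(j-1)\ell$ for $2\le j\le K$, with weights

$$\gamma_j=\frac1{t_j}\prod_{l\ne j}\frac{t_l}{t_l-t_j}.$$

Then $\gamma_1=1+O(1/\ell)$, and $\gamma_j=O(\ell^{-2})$ for $j\ge2$. Lagrange interpolation of $P(t)/t$ gives

$$\sum_j\gamma_jP(t_j)=P'(0)\quad\text{for every polynomial $P$ of degree at most $K$ with }P(0)=0.\tag{4.2}$$

For large $n$, the estimator is

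$$\widehat C^{12}_n=\frac1n\sum_{i=0}^{n-t_K}\sum_{j=1}^K\gamma_j\,f\Big(\sqrt n\,\big(X_{(i+t_j)/n}-X_{i/n}\big)\Big).$$

**Theorem 4.2.** *Under (4.1) there is a constant $L$ such that, for all large $n$,*

$$\sup_{X\in\mathcal S}\mathbb E\big|\widehat C_n^{12}-C^{12}\big|\le L\big(n^{-1/2}+(\log n)^L\,n^{-\Phi(a,b)}\big).$$

*For every $\eta>0$, the tuning parameters can be chosen so that this bound is $O(n^{-1/2}+n^{-\kappa+\eta})$.*

The next theorem shows that the exponent cannot be improved. The infima run over all estimators.

**Theorem 4.3.** *There is $\delta_0>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{X\in\mathcal S}\mathbb P\big(|T_n-C^{12}|>\delta_0n^{-1/2}\big)\ge\tfrac14.$$

*If $\kappa<1/2$, then for every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{X\in\mathcal S}\mathbb P\big(|T_n-C^{12}|>n^{-\kappa-\eta}\big)\ge\tfrac12.$$

*If $G\ge1/2$, these bounds hold on the subclass where $F_t$ is deterministic and constant. If $H\ge G$, they hold on the subclass where $c_t$ is deterministic and constant.*

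When $\kappa>1/2$ and $\beta<2$, the jumps have no first-order effect at all.

**Theorem 4.4.** *Let $\beta<2$, assume (4.1), and suppose that one of the following holds.*

1. *$X\in\mathcal S$, $\Phi(a,b)>1/2$ and $a<1/2$. Such a tuning exists exactly when $\kappa>1/2$.*
2. *$X$ satisfies (1-M), (2-M) and $\mathbb E\|c_t-c_s\|^2+\mathbb E\,d_\beta(F_t,F_s)^2\le M|t-s|$ for all $s,t$. Moreover $q(1-a-b)>1/2$ and $a<p/2$. Such a tuning exists whenever $r<1$.*

*Then, writing $\Delta_i^n$ for the $i$-th increment,*

$$\widehat C^{12}_n=\sum_{i=1}^n\Delta^n_iX^{c,1}\,\Delta_i^nX^{c,2}+o_{\mathbb P}(n^{-1/2}).$$

*Consequently $\sqrt n(\widehat C_n^{12}-C^{12})$ converges stably in law to a centered mixed normal variable with conditional variance $\int_0^1\big(c^{11}_tc^{22}_t+(c^{12}_t)^2\big)dt$.*

## 5. Co-jump index activity and regularity

The four entries of $\Phi$ describe four sources of bias:

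1. co-jumps that fall inside the cross;
2. changes in the compensator of the idiosyncratic jumps;
3. changes in volatility after a single jump;
4. changes in volatility after separate jumps of both components.

Enlarging the cross increases the first and reduces the other three. The next lemma finds the best compromise.

**Lemma 5.1.** *We have $\kappa=\min(\kappa_1,\dots,\kappa_5)$, where*

$$\kappa_1=\frac{2-r}2,\qquad\kappa_2=\frac{(2-r)(\beta+2G)}{2(2\beta-r)},\qquad\kappa_3=\frac{(2-r)(2+\beta+2H)}{2(2+2\beta-r)},$$

$$\kappa_4=\frac{(2-r)\big(2+2\beta+(2+\beta)H\big)}{(2-r)(2+\beta)+2\beta(\beta+1)},\qquad\kappa_5=\frac{(2-r)\big(2\beta-1+(\beta-1)H+2G\big)}{(\beta+1)(2\beta-r)}.$$

*The maximum of $\Phi$ is attained at a point with $0\le b_*\le a_*$ and the following properties.*

- *(i) $\kappa=q(1-a_*-b_*)$.*
- *(ii) If $a_*>0$, the second or the third entry of $\Phi(a_*,b_*)$ equals $\kappa$. If $b_*>0$, the fourth entry equals $\kappa$.*
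- *(iii) If $\kappa\le1/2$, then $a_*\le1/2$.*

*If $\kappa>1/2$, there are $0<b<a<1/2$ with $\Phi(a,b)>1/2$.*

*Proof.* Fix a level $k\ge0$ and put

$$a_k=\max\Big\{0,\ \frac{k-G-p}{\beta-1},\ \frac{k-H-p}\beta\Big\},\qquad b_k=\frac{\big(k-H-2p-(\beta-1)a_k\big)_+}{\beta+1}.$$

Among the points at which the last three entries of $\Phi$ are at least $k$, the point $(a_k,b_k)$ minimizes $a+b$, because $\beta-1<\beta+1$. So $\kappa\ge k$ if and only if

$$a_k+b_k=\max\Big\{a_k,\ \frac{2a_k+k-H-2p}{\beta+1}\Big\}\le1-\frac kq.\tag{5.1}$$

Inserting the three expressions for $a_k$ gives six linear inequalities in $k$. The one with left side $(k-H-2p)/(\beta+1)$ is redundant, since this quantity is at most $a_k$. The other five read $k\le\kappa_1,\dots,k\le\kappa_5$.

Take $(a_*,b_*)=(a_\kappa,b_\kappa)$. By continuity, (5.1) is an equality at $k=\kappa$, which is (i). Property (ii) holds by construction. From $k-H-p\le\beta a_k$ we get $b_k\le a_k$. Since $1/2-p=(\beta-1)/2$, we have $a_{1/2}\le1/2$, which gives (iii).

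Finally, $\kappa_2>1/2$ forces $G>0$, and then $a_{1/2}<1/2$. Take $k$ slightly above $1/2$ and perturb $(a_k,b_k)$. ∎

Substitution gives the following cases.

**Corollary 5.2.** *The minimax exponent $\min(1/2,\kappa)$ on $\mathcal S$ has these properties.*

1. *For $r\ge1$, it equals $1-r/2$ if and only if $\min(H,G)\ge(\beta-r)/2$.*
2. *For $H\ge G$, it equals $\min(1/2,\kappa_1,\kappa_2)$. It is then $1/2$ if and only if $r\le1$ and $G\ge r(\beta-1)/(4-2r)$.*
3. *For Lévy jumps and arbitrary bounded volatility ($G=1$, $H=0$), it is $1/2$ if and only if*

$$r\le\min\Big\{\frac2{1+\beta},\ \frac{4+4\beta-2\beta^2}{2+3\beta}\Big\}.$$

## 6. Upper Bound

We write $\lesssim$ for an inequality up to a constant that is uniform in $n$ and over the class. The symbol $\preceq$ allows in addition a fixed power of $\log n$. Put $\Theta=AB$ and $\theta=\Theta/n$, and abbreviate $\Phi=\Phi(a,b)$. Then $n^{-1}\le\theta\le\theta^q\le n^{-\Phi}$.

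We work with the rescaled process $Y_t=\sqrt n\,(X-X^\circ)_{t/n}$, $t\in[0,n]$. In this section $m_t$ and $c_t$ denote the original coefficients at time $t/n$, and $\mathbb E_i$ is conditional expectation given $\mathcal F_{i/n}$. The process $Y$ has drift $n^{-1/2}m_t$ and diffusion matrix $c_t$. Its jump compensator $\nu_t$ is the image of $n^{-1}F_{t/n}$ under $x\mapsto\sqrt n\,x$. Therefore

$$\int\|y\|^2\nu_t(dy)\le M,\qquad\int\|y\|^\beta\nu_t(dy)\le Mn^{-p},\qquad\int|y_1y_2|^{r/2}\nu_t(dy)\le Mn^{-q}.\tag{6.1}$$

Under (3-M) we also have, for $|t-s|\le t_K$,

$$\|c_t-c_s\|\preceq n^{-H},\qquad d_\beta(\nu_t,\nu_s)\preceq n^{-p-G}.\tag{6.2}$$

The generator without drift is

$$\mathcal L_tg(x)=\tfrac12\operatorname{tr}\big(c_tD^2g(x)\big)+\int\big(T^1_yg+T^2_yg+\square_yg\big)(x)\,\nu_t(dy).$$

Here $T^1_yg(x)=g(x_1+y_1,x_2)-g(x)-y_1\partial_1g(x)$, the term $T^2_y$ is defined symmetrically, and

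$$\square_yg(x)=g(x+y)-g(x_1+y_1,x_2)-g(x_1,x_2+y_2)+g(x).$$

The first two terms see only the marginals of $\nu_t$. The third is bounded by $\min(4\|g\|_\infty,|y_1y_2|\,\|\partial_{12}g\|_\infty)$. Since $r/2=1-q$, it follows that

$$\int|\square_yg(x)|\,\nu_t(dy)\lesssim n^{-q}\,\|g\|_\infty^{q}\,\|\partial_{12}g\|_\infty^{1-q}.\tag{6.3}$$

### 6.1. The bias-variance decomposition

Put $\zeta_{ij}=f(Y_{i+t_j}-Y_i)-\int_i^{i+t_j}c^{12}_t\,dt$. We call

$$D_n=\frac1n\sum_{i,j}\gamma_j\,\mathbb E_i\zeta_{ij}$$

the deterministic error, although here it is a conditional bias and so may be random. The stochastic errors are

$$N_{n,j}=\frac{\gamma_j}n\sum_i(\zeta_{ij}-\mathbb E_i\zeta_{ij}).$$

**Lemma 6.1.** *We have $\widehat C^{12}_n-C^{12}=D_n+\sum_jN_{n,j}+R_n$ with $\mathbb E|R_n|\preceq\theta$.*

*Proof.* By Lemma 6.2 below, $|f|\le8\Theta$. A jump of $X^\circ$ affects at most $t_j$ summands with index $j$. Removing $X^\circ$ therefore changes the estimator by $\preceq\theta N^\circ$. By (4.2), $\sum_j\gamma_jt_j=1$. Hence $n^{-1}\sum_{i,j}\gamma_j\int_i^{i+t_j}c^{12}_t\,dt$ differs from $C^{12}$ only by edge terms of size $\preceq1/n$. ∎

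### 6.2. Bounding the deterministic error

An increment can leave the cross through the end of an arm or between two arms. The corresponding sets are

$$S_1=\{|x_1|\vee|x_2|\ge A\},\qquad S_2=\{|x_1|\wedge|x_2|\ge B,\ |x_1x_2|\ge\Theta\}.$$

**Lemma 6.2.** *The function $f$ has the following properties.*

- *(i) It vanishes unless $|x_1|,|x_2|\le4A$. Moreover $|f(x)|\le|x_1x_2|\wedge8\Theta$, $\|\nabla f(x)\|\lesssim\|x\|$, $|\partial_{12}f|\lesssim1$, and $\|D^kf\|_\infty\lesssim\Theta B^{-k}$ for each $k$.*
- *(ii) It equals $x_1x_2$ outside $S_1\cup S_2$, and $\|D^2f-D^2(x_1x_2)\|\lesssim\mathbf 1_{S_1}+(A/B)\mathbf 1_{S_2}$.*
- *(iii) The $(\beta-1)$-Hölder constant of $\partial_1f(\cdot,x_2)$ is $\lesssim A^{1-\beta}\min(1+x_2^2,A^2)$. The same holds with the coordinates exchanged.*

*Proof.* Write $\varrho_j=\varrho(x_j/B)$. Then $\varrho_j\ge1$ and $|x_j|/2\le B\varrho_j\le B\vee|x_j|$. On the support of $f$ we have $\varrho_1\varrho_2\le2A/B$.

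The function $s\mapsto\chi(e^s)$ has bounded derivatives, and $|(\log\varrho)^{(k)}|\lesssim\varrho^{-k}$ for $k\ge1$. So each derivative of the cutoff in $x_j$ gains a factor $1/(B\varrho_j)$. Leibniz's rule gives (i).

The cutoff equals one where $\varrho_1\varrho_2<A/B$, and $\varrho_1\varrho_2\ge A/B$ implies $x\in S_1\cup S_2$. Since $\varrho_1$ is constant for $|x_1|\le B$,

$$|\partial_{11}f(x)|\lesssim\frac{|x_2|}{B\varrho_1}\,\mathbf 1\big\{|x_1|\ge B,\ |x_2|\le4A,\ \varrho_1\varrho_2\ge A/B\big\}.\tag{6.4}$$

If $|x_2|\le B$, this is $\lesssim1$. If $|x_2|>B$, it is $\lesssim(A/B)\mathbf 1_{S_2}$. By symmetry and the bound on $\partial_{12}f$, we obtain (ii).

Finally, (6.4) gives $|\partial_{11}f|\lesssim|x_2|\varrho_2/A$, while $|\partial_1f|\lesssim|x_2|$. By interpolation, the Hölder constant in (iii) is $\lesssim|x_2|(\varrho_2/A)^{\beta-1}$. It vanishes for $|x_2|>4A$, and (iii) follows. ∎

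Call a process $Z$ on $[0,T]$, with $1\le T\le t_K$ and $Z_0=0$, *tame* if it is the sum of three parts:

- a drift whose derivative is bounded by $Mn^{-1/2}$;
- a continuous martingale $U$ whose diffusion matrix is bounded by $M$;
- a purely discontinuous martingale $J$ with jumps bounded by $\sqrt n$ and compensator satisfying (6.1).

The Burkholder–Davis–Gundy and Kunita inequalities give $\mathbb E\|Z_t\|^2\lesssim T$ and $\mathbb E\|Z_t\|^3\lesssim T\sqrt n$. All estimates for tame processes also hold conditionally on the initial $\sigma$-field.

**Lemma 6.3.** *For a tame process, $t\le T$ and $\tau>0$,*

$$\mathbb E|J^j_t|^\beta\lesssim Tn^{-p},\qquad\mathbb P\big(|J^1_TJ^2_T|\ge\tau\big)\lesssim T^2n^{-2p}\tau^{-\beta}+Tn^{-q}\tau^{q-1}.\tag{6.5}$$

*Consequently*

$$\mathbb P(Z_T\in S_1)\preceq n^{-p}A^{-\beta},\qquad\mathbb P(Z_T\in S_2)\preceq n^{-2p}\Theta^{-\beta}+n^{-q}\Theta^{q-1}.\tag{6.6}$$

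*Proof.* As $\beta\le2$, the Burkholder–Davis–Gundy inequality gives $\mathbb E|J^j_t|^\beta\lesssim\mathbb E\sum_{s\le t}|\Delta J^j_s|^\beta\lesssim Tn^{-p}$.

Next apply Itô's formula to $V(J)$, where $V(x)=1-\chi(2x_1x_2/\tau)$. We have $0\le V\le1$, $V(0)=0$ and $|\partial_{12}V|\lesssim1/\tau$. By (6.3), the term $\square_yV$ contributes $\lesssim Tn^{-q}\tau^{q-1}$ to $\mathbb EV(J_T)$. Taylor's formula gives $|T^1_yV(x)|\lesssim|y_1x_2/\tau|^\beta$. By the moment bound just proved, the terms $T^1_yV$ and $T^2_yV$ contribute $\lesssim T^2n^{-2p}\tau^{-\beta}$. Since $V=1$ on $\{|x_1x_2|\ge\tau\}$, (6.5) follows.

The exponential martingale inequality shows that $\mathbb P(\|Z_T-J_T\|>B/2)$ decays faster than any power of $n$. Outside this event, $|Z^j_T|\ge B$ implies $|J^j_T|\ge|Z^j_T|/2$. So (6.6) follows from (6.5). ∎

Fix $i$. On an extension of the space, let $Z'$ be, conditionally on $\mathcal F_{i/n}$, a centered Lévy process with generator $\mathcal L_i$, independent of everything else. For $t\le t_j$ put

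$$\Xi_{ij}(t)=Y_{i+t}-Y_i+Z'_{t_j-t}.$$

This is the terminal value of a tame process on $[0,t_j]$. The contribution of the drift will be

$$\Delta_{ij}=\int_0^{t_j}\mathbb E_i\big[m_{i+t}\cdot\nabla f(\Xi_{ij}(t))\big]dt.$$

Lemma 6.2(i) gives $|\Delta_{ij}|\lesssim t_j^{3/2}$.

**Lemma 6.4.** *For $X\in\mathcal S$,*

$$\Big|D_n-n^{-3/2}\sum_{i,j}\gamma_j\Delta_{ij}\Big|\preceq n^{-\Phi}.$$

*Proof.* Let $P_s$ be the semigroup of $Z'$. It is a convolution, so it commutes with derivatives and with each $\mathcal L_t$. Itô's formula for $t\mapsto P_{t_j-t}f(Y_{i+t}-Y_i)$ gives

$$\mathbb E_i\zeta_{ij}=P_{t_j}f(0)-t_jc^{12}_i+n^{-1/2}\Delta_{ij}+\int_0^{t_j}\mathbb E_i\big[\mathcal R_t(\Xi_{ij}(t))\big]dt,\tag{6.7}$$

where $\mathcal R_t=(\mathcal L_{i+t}-\mathcal L_i)f-(c^{12}_{i+t}-c^{12}_i)$.

*The frozen part.* By (6.1), $\|\mathcal L_ig\|_\infty\lesssim\|D^2g\|_\infty$. Hence

$$\|\mathcal L_i^{K+1}f\|_\infty\lesssim\Theta B^{-2K-2}\le1/n.$$

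Expand $s\mapsto P_sf(0)$ to order $K$ and use $f(0)=0$ and (4.2). This gives

$$\Big|\sum_j\gamma_jP_{t_j}f(0)-\mathcal L_if(0)\Big|\preceq1/n.$$

Since $f$ vanishes on the axes, $T^1_yf(0)=T^2_yf(0)=0$. So (6.3) yields $|\mathcal L_if(0)-c^{12}_i|\lesssim\theta^q$. After weighting by $\gamma_j$, the first two terms of (6.7) therefore contribute $\preceq\theta^q$.

*The time-varying part.* Use (6.3) for the co-jump terms, Lemma 6.2(ii) for the diffusion term and Lemma 6.2(iii) for the marginal terms. We obtain

$$\begin{aligned}|\mathcal R_t(x)|\lesssim{}&\theta^q+\|c_{i+t}-c_i\|\Big(\mathbf 1_{S_1}(x)+\frac AB\mathbf 1_{S_2}(x)\Big)\\&+d_\beta(\nu_{i+t},\nu_i)\,A^{1-\beta}\min(1+\|x\|^2,A^2).\end{aligned}\tag{6.8}$$

Insert (6.2) and (6.6), and note that $(A/B)\,n^{-q}\Theta^{q-1}\le\theta^q$. Then

$$\mathbb E_i|\mathcal R_t(\Xi_{ij}(t))|\preceq\theta^q+n^{-G-p}A^{1-\beta}+n^{-H-p}A^{-\beta}+n^{-H-2p}A^{1-\beta}B^{-1-\beta}.$$

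The exponents of these four terms are the four entries of $\Phi$. ∎

### 6.3. Bounding the stochastic error

**Lemma 6.5.** *Under (1-M) and (2-M), $\ \|N_{n,j}\|_{L^2}\lesssim|\gamma_j|\,t_j^{3/2}\,(n^{-1/2}+\theta^q)$.*

*Proof.* Let $V(x)=\Theta^2\big(1-e^{-(x_1x_2/\Theta)^2}\big)$. Then $f^2\lesssim V\le\Theta^2$, and direct differentiation gives

$$\|\nabla V(x)\|\lesssim\|x\|^3,\qquad\|D^2V(x)\|\lesssim\|x\|^2,\qquad|\partial_{12}V|\lesssim\Theta,\qquad|T^1_yV(x)|\lesssim y_1^2x_2^2.$$

For a tame process, Itô's formula, (6.3) and the moment bounds give

$$\mathbb EV(Z_T)\lesssim T^2+Tn^{-q}\Theta^{1+q}=T^2+Tn\theta^{1+q}.$$

As $\theta^{1+q}\le\theta^{2q}$, we get $\|\zeta_{ij}\|_{L^2}\lesssim t_j(1+\sqrt n\,\theta^q)$. Split the sum in $N_{n,j}$ according to $i$ modulo $t_j$. Each of the $t_j$ parts is a sum of $O(n/t_j)$ martingale differences, and the claim follows. ∎

### End of the proof of Theorem 4.2

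We have $|\gamma_1|\lesssim1$, and

$$|\gamma_j|\,t_j^{3/2}\lesssim\ell^{-1/2}\qquad\text{for }j\ge2.\tag{6.9}$$

So the drift term in Lemma 6.4 is $O(n^{-1/2})$. Lemmas 6.1, 6.4 and 6.5 give the stated bound. By Lemma 5.1, $0\le b_*\le a_*$ and $a_*+b_*<1$. Hence $(a_*,b_*)$ is a limit of pairs satisfying (4.1), which proves the last assertion. ∎

### End of the proof of Theorem 4.4

The statements on existence of a tuning follow from Lemma 5.1 and from $p>0$.

*Step 1: the deterministic error.* In case 1, the bound in Lemma 6.4 is $o(n^{-1/2})$. In case 2, apply the Cauchy–Schwarz inequality to (6.8). Both probabilities in (6.6) are $\preceq n^{-p}$, so

$$\mathbb E|\mathcal R_t(\Xi_{ij}(t))|\preceq\theta^q+n^{-1/2}\big(An^{-p/2}+A^2n^{-p}\big).$$

This is smaller than $n^{-1/2}$ by a power of $n$. In both cases, the difference in Lemma 6.4 is therefore $o(n^{-1/2})$ in $L^1$.

By (6.9), the drift terms with $j\ge2$ are negligible. For $j=1$ write $\Xi=\Xi_{i1}(t)$. By Lemma 6.2 and (6.6), replacing $\nabla f(\Xi)$ with $(\Xi^2,\Xi^1)$ changes $\Delta_{i1}$ by $o(1)$, uniformly in $i$. Since $\mathbb E_i\Xi=O(n^{-1/2})$,

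$$\frac1n\sum_i\mathbb E|\Delta_{i1}|\lesssim o(1)+\Big(\frac1n\sum_i\int_0^1\mathbb E\|m_{i+t}-\mathbb E_im_{i+t}\|^2dt\Big)^{1/2}.$$

The last term tends to zero if the drift is bounded, adapted and continuous. By density in $L^2(\mathbb P\otimes dt)$, it does so for every bounded predictable drift. Thus $D_n=o_{\mathbb P}(n^{-1/2})$.

*Step 2: linearization.* Let $Z=Y_{i+1}-Y_i$, with continuous martingale part $U$ and jump part $J$. We claim that $f(Z)-U^1U^2\to0$ in $L^2$, uniformly in $i$. The variable $W=1+M+\|U\|$ has uniformly sub-Gaussian tails. Lemma 6.2(i) gives

$$|f(Z)|\le W^2+W\sum_{j=1,2}\big(|J^j|\wedge4A\big)+\big(|J^1J^2|\wedge8\Theta\big).$$

Splitting at $W=\log n$ and using (6.5), the second moment of the middle term is $\preceq(A^2/n)^p$. Integrating the tail in (6.5), the second moment of the last term is $\lesssim\theta^{2p}+n\theta^{1+q}$. Both tend to zero, because $p>0$, $a<1/2$ and $\theta^q=o(n^{-1/2})$.

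Moreover $Z-U\to0$ in probability, and $f(x)=x_1x_2$ on $[-B,B]^2$. So $f(Z)-U^1U^2\to0$ in probability. Uniform integrability of $W^4$ proves the claim.

*Step 3: conclusion.* By Lemmas 6.1 and 6.5 and by (6.9), $R_n$ and $N_{n,j}$ for $j\ge2$ are $o_{\mathbb P}(n^{-1/2})$. The variables $U^1U^2-\int_i^{i+1}c^{12}_t\,dt$ are martingale differences bounded in $L^2$. By Step 2 and $\gamma_1\to1$, their average over $0\le i<n$ differs from $N_{n,1}$ by $o_{\mathbb P}(n^{-1/2})$. This is the asserted expansion.

The realized covariance of a continuous local martingale with $\int_0^1\|c_t\|^2dt<\infty$ satisfies the stated stable central limit theorem; see Jacod and Protter (2012, Theorem 5.4.2). ∎

## 7. Lower Bound

We use two-hypothesis tests; see Tsybakov (2009, Chapter 2). For the parametric bound, take two Brownian motions with the same small variances and with correlations $0$ and $1/(2\sqrt n)$. The Kullback–Leibler divergence between the laws of the observations tends to $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4+o(1)$. This proves the first assertion of Theorem 4.3.

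From now on $\kappa<1/2$, and we set $A=n^{a_*}$ and $B=n^{b_*}$. Lemma 5.1 gives

$$1\le B\le A\le\sqrt n,\qquad n^{-\kappa}=n^{-q}(AB)^q,\qquad n^{-\kappa}A^{\beta-1}\le n^{-p}.\tag{7.1}$$

The last inequality follows from (ii) if $a_*>0$, and from $\kappa=q>p$ if $a_*=0$. Fix $\eta>0$ with $\kappa+2\eta<1/2$, and put

$$\delta=n^{-\eta},\qquad D=\delta^2n^{-\kappa}/A.$$

### 7.1. Two-hypothesis test

Each hypothesis repeats one block independently on the sampling intervals. A *block* is a martingale $Z$ on $[0,1]$ with $Z_0=0$ and characteristics $(c_t,\nu_t)$. It is *admissible* if, with constants independent of $n$:

- $\|c_t\|\lesssim1$ and the jumps are $\lesssim\sqrt n$;
- $\int\|y\|^\beta\nu_t(dy)\lesssim n^{-p}$ and $\int|y_1y_2|^{r/2}\nu_t(dy)\lesssim n^{-q}$;
- $\|c_t-c_s\|\lesssim n^{-H}|t-s|$ and $d_\beta(\nu_t,\nu_s)\lesssim n^{-p-G}|t-s|$;
- $(c_0,\nu_0)=(c_1,\nu_1)$, and this value is deterministic.

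The sum of two independent admissible blocks is admissible.

Concatenate $n$ independent copies of an admissible block into a process $Y$ on $[0,n]$, and put $X_t=\lambda_0n^{-1/2}Y_{nt}$. Note that $n^{-H}\min(1,n|t-s|)\le|t-s|^H$, and likewise for $G$. So $X\in\mathcal S$ for a sufficiently small constant $\lambda_0>0$.

For a block, write $\phi_Z(u)=\mathbb Ee^{iu\cdot Z_1}$ and $\Gamma(Z)=\mathbb E\int_0^1c^{12}_t\,dt$. Call a quantity *negligible* if it is $O(n^{-4})$ uniformly on the disc $\|u\|\le\log n$.

**Definition 7.1.** Let $\Psi$ tend to zero uniformly on this disc. We say that $\Psi$ is *realized with covariance $v$* if there are admissible blocks $Z,Z'$ for which

$$\phi_Z-e^\Psi\phi_{Z'}\qquad\text{and}\qquad\Gamma(Z)-\Gamma(Z')-v$$

are negligible.

Realized pairs $(\Psi,v)$ can be added, by adding independent blocks. They can be negated, by exchanging $Z$ and $Z'$. A negligible change of $\Psi$ does not matter. Two Brownian motions realize $-DAu_1u_2$ with covariance $DA$.

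Our goal is to realize $\Psi=0$ with covariance $DA$. Except in the case $a_*=0$, we do this by realizing

$$\Psi_*(u)=iDu_2\big(e^{iAu_1}-1\big)$$

twice, once with covariance $0$ and once with covariance $DA$. This function describes a small shift of the second increment whenever the first component jumps by $A$. All functions $\Psi$ used below are $O(DA\log^2n)=o(1)$ on the disc.

Let $g$ be the Taylor polynomial of the logarithm at $1$, of degree $d\ge5/\eta$. Then $g(1)=0$, $g'(1)=1$ and

$$g(e^z)=z+O(|z|^{d+1})\qquad(z\to0,\ z\in\mathbb C).\tag{7.2}$$

Hence $\Lambda(u_j)=\delta^{-1}g(e^{i\delta u_j})$ differs negligibly from $iu_j$. For large $n$, it is the Fourier transform of a signed measure on $[0,1]$ with total mass zero and total variation $\lesssim1/\delta$.

### 7.2. Construction of the co-jump measure

**Lemma 7.2.** *Let $\mu_1$ and $\mu_2$ be signed measures of total mass zero on $[0,A]$ and $[0,B]$. Suppose that the product of their total variations is $\lesssim n^{-\kappa}/(AB)$. Then $\hat\mu_1(u_1)\hat\mu_2(u_2)$ is realized with covariance $0$, by Lévy blocks.*

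*Proof.* The measure $\sigma=\mu_1\otimes\mu_2$ has zero mass and zero mean. Therefore

$$\int\big(e^{iu\cdot y}-1-iu\cdot y\big)\sigma(dy)=\hat\mu_1(u_1)\hat\mu_2(u_2).$$

Let $Z$ and $Z'$ be compensated compound Poisson processes whose Lévy measures are the positive and negative parts of $\sigma$, with the origin removed. By (7.1),

$$\int|y_1y_2|^{r/2}\,d|\sigma|\lesssim n^{-\kappa}(AB)^{-q}=n^{-q},\qquad\int\|y\|^\beta\,d|\sigma|\lesssim n^{-\kappa}A^{\beta-1}\le n^{-p}.$$

So both blocks are admissible. ∎

### 7.3. Characteristic functions of the reacting blocks

Fix a Lipschitz probability density $\omega$ on $\mathbb R$ that vanishes outside $[1/2,1]$. In the next two constructions, the characteristics in the second half of a block react to its first half. We begin with the jump intensity.

**Lemma 7.3.** *If $n^{-\kappa}=n^{-G-p}A^{1-\beta}$, then $\Psi_*$ is realized with covariance $DA$, by blocks with constant deterministic diffusion matrices.*

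*Proof.* Let $Z^2$ be a standard Brownian motion and $\xi=Z^2_{1/2}$. Given $Z^2$, let $Z^1$ be a compensated Poisson process with jumps of size $A$ and intensity

$$\lambda\,\omega(t)\big(1+[\delta\xi]\big),\qquad\lambda=2D/\delta.$$

Here $[\cdot]$ denotes clipping to $[-1,1]$. Define $Z'$ in the same way, but use an independent copy of $\xi$ in the intensity. Both blocks are admissible, since $\lambda A^\beta\le2n^{-G-p}$ and there are no co-jumps. Both have $c^{12}=0$.

Put $\psi=e^{iAu_1}-1-iAu_1$. As $|\operatorname{Re}\psi|\le2$ and $\xi$ is Gaussian, removing the clipping changes the formulas for $\phi_Z$ and $\phi_{Z'}$ negligibly. Up to such errors,

$$\phi_Z=\exp\Big(\lambda\psi-\frac{u_2^2}4+\frac{(iu_2+\lambda\delta\psi)^2}4\Big),\qquad\phi_{Z'}=\exp\Big(\lambda\psi-\frac{u_2^2}2+\frac{(\lambda\delta\psi)^2}4\Big).$$

The exponents differ by $iDu_2\psi=\Psi_*+DAu_1u_2$. This function is thus realized with covariance $0$. Add the Brownian realization of $-DAu_1u_2$. ∎

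In the second construction the jumps are those of a Lévy process, and only the volatility reacts.

**Lemma 7.4.** *For $j=1,2$, let $z_j=z_j(u_j)$ be the characteristic function of a law $\pi_j$ on $[0,A]$, possibly the point mass at zero. Let $\lambda_j\in(0,1]$ satisfy $\lambda_j\int y^\beta\pi_j(dy)\le n^{-p}$. Let $Q$ be a symmetric matrix with $\|Q\|\le1$, and let $0\le s\le\delta^2n^{-H}\lambda_1\lambda_2$. Then*

$$-\frac s2\,(u^\top Qu)\,z_1z_2$$

*is realized with covariance $sQ_{12}$, by blocks with constant deterministic Lévy measures.*

*Proof.* Put $h=\delta n^{-H}$ and $\varpi=s/(h\lambda_1\lambda_2)\le\delta$. Let $J^1,J^2$ be independent compensated compound Poisson processes with rates $2\lambda_j$ and jump laws $\pi_j$. Let $N_j$ count the events of the $j$-th process in $[0,1/2]$, including those of size zero. Then $N_j$ is Poisson with mean $\lambda_j$.

*A random reaction.* For integers $j,k\ge0$ define

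$$P_{jk}(\zeta)=\frac1{2-\zeta}\sum_{l\ge0}\binom jl\binom kl\,l!\,\big(\varpi g(\zeta)\big)^l.$$

We claim that this is a probability generating function when $j,k\le\ell^2$ and $n$ is large. Write the sum over $l$ as $1+\sum_{v\ge0}\sigma_v\zeta^v$. Since $\binom jl\binom kl\,l!\le(jk)^l/l!$, we have

$$\sum_v|\sigma_v|\,2^v\le e^{O(\delta\ell^4)}-1\le1.$$

The coefficient of $\zeta^v$ in $P_{jk}$ is $2^{-v-1}\big(1+\sum_{w\le v}\sigma_w2^w\big)$, which lies in $[0,2^{-v}]$. Also $P_{jk}(1)=1$, which proves the claim. The mean is $P_{jk}'(1)=1+\varpi jk$.

At time $1/2$, draw an integer with generating function $P_{N_1N_2}$, and let $V$ be its minimum with $\ell^2$. If $N_1\vee N_2>\ell^2$, put $V=0$ instead. With an independent standard planar Brownian motion $W$, define

$$c_t=I+hV\omega(t)Q,\qquad Z_t=\int_0^tc_v^{1/2}\,dW_v+J_t.$$

Let $Z'$ be the same block with $\varpi=0$. Since $hV=o(n^{-H})$, the matrix $c_t$ is positive definite and both blocks are admissible.

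*The characteristic function.* Put $\zeta=\exp(-h\,u^\top Qu/2)$. For large $n$ it lies in $[1/2,3/2]$ on the disc. Conditioning on $J$ and $V$ gives

$$\phi_Z(u)=\phi_0(u)\,\mathbb E\big[z_1^{N_1}z_2^{N_2}\zeta^V\big],$$

where $|\phi_0|\le1$ and $\phi_0$ does not depend on $\varpi$. For a Poisson variable $N$ with mean $\lambda$, we have $\mathbb E\big[\binom Nlz^N\big]=(\lambda z)^le^{\lambda(z-1)}/l!$. Hence

$$\mathbb E\big[z_1^{N_1}z_2^{N_2}P_{N_1N_2}(\zeta)\big]=\frac{e^{\lambda_1(z_1-1)+\lambda_2(z_2-1)}}{2-\zeta}\,\exp\big(\varpi\lambda_1\lambda_2\,z_1z_2\,g(\zeta)\big).\tag{7.3}$$

The same identity gives

$$\mathbb E\Big[2^{N_1+N_2}\sum_l\binom{N_1}l\binom{N_2}l\,l!\Big]\le e^6.$$

So the event $N_1\vee N_2>\ell^2$ contributes $O(2^{-\ell^2})$ to (7.3). Capping $V$ at $\ell^2$ costs $O((3/4)^{\ell^2})$. Thus (7.3) equals $\mathbb E[z_1^{N_1}z_2^{N_2}\zeta^V]$ up to a negligible error.

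By (7.2), the last exponent in (7.3) differs negligibly from $-\frac s2(u^\top Qu)z_1z_2$. By the same tail bounds, $\mathbb EV$ differs negligibly from $1+\varpi\lambda_1\lambda_2$. Hence $\Gamma(Z)-\Gamma(Z')$ differs negligibly from $hQ_{12}\varpi\lambda_1\lambda_2=sQ_{12}$. ∎

**Proposition 7.5.** *The function $\Psi=0$ is realized with covariance $DA=n^{-\kappa-2\eta}$.*

*Proof.* Suppose first that $a_*=0$, so that $A=B=1$. Lemma 7.2 realizes $D\Lambda(u_1)\Lambda(u_2)$, and hence $-Du_1u_2$, with covariance $0$. Subtract this from the Brownian realization.

Now let $a_*>0$.

*Step 1: $\Psi_*$ is realized with covariance $DA$.* By Lemma 5.1(ii), either Lemma 7.3 applies or $n^{-\kappa}=n^{-H-p}A^{-\beta}$. In the second case, let $\pi_1$ be uniform on $[0,A]$. Then $\Psi_*=-DA\,u_1u_2z_1$. Apply Lemma 7.4 with

$$z_2=1,\qquad\lambda_1=n^{-p}A^{-\beta},\qquad\lambda_2=1,\qquad Q=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad s=DA=\delta^2n^{-H}\lambda_1.$$

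*Step 2: $\Psi_*$ is realized with covariance $0$.* If $b_*=0$, apply Lemma 7.2 to $D(e^{iAu_1}-1)\Lambda(u_2)$.

If $b_*>0$, let $\pi_2$ have density $2(B-y)/B^2$ on $[0,B]$. Taylor's formula gives $e^{iBu_2}-1-iBu_2=-B^2u_2^2z_2/2$. Therefore

$$\Psi_*=\frac DB\big(e^{iAu_1}-1\big)\big(e^{iBu_2}-1\big)+\frac{DB}2\,u_2^2\,e^{iAu_1}z_2-\frac{DB}2\,u_2^2\,z_2.$$

Lemma 7.2 realizes the first term. Put $\lambda_1=n^{-p}A^{-\beta}$ and $\lambda_2=n^{-p}B^{-\beta}$. By Lemma 5.1(ii), the fourth entry of $\Phi$ equals $\kappa$, which says that

$$DB=\delta^2n^{-H}\lambda_1\lambda_2.$$

So Lemma 7.4 realizes the second term, with $s=DB$, $z_1=e^{iAu_1}$ and $Q=-\operatorname{diag}(0,1)$. It realizes the third term with $s=DB$, $z_1=1$, $Q=\operatorname{diag}(0,1)$ and $\lambda_1$ replaced by $1$. All three covariances are zero.

Subtracting Step 2 from Step 1 proves the proposition. ∎

### 7.4. Total variation distance

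Take the two blocks from Proposition 7.5, and add an independent standard planar Brownian motion to each. Call the resulting blocks $Z$ and $Z'$.

**Lemma 7.6.** *The total variation distance between the laws of $Z_1$ and $Z_1'$ is $O(n^{-2})$.*

*Proof.* On the disc, $|\phi_Z-\phi_{Z'}|\lesssim n^{-4}e^{-\|u\|^2/2}$. Outside it, the difference is at most $2e^{-\|u\|^2/2}$. By Fourier inversion, the two densities differ by $O(n^{-4})$ uniformly. The ball of radius $n$ therefore contributes $O(n^{-2})$.

Admissibility gives $\int\|y\|^2\nu_t(dy)\lesssim n^{1-\beta/2}n^{-p}=1$, so both laws have bounded second moments. By Chebyshev's inequality, the complement of the ball also contributes $O(n^{-2})$. ∎

### End of the proof of Theorem 4.3

Build $X,X'\in\mathcal S$ from $Z,Z'$ as in Section 7.1, with the same $\lambda_0$. Their observed increments are independent and identically distributed. By Lemma 7.6, the laws of the observations are at total variation distance $O(1/n)$.

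Under each hypothesis, $C^{12}$ is an average of $n$ independent bounded variables. It is therefore within $O_{\mathbb P}(n^{-1/2})$ of its mean. The two means differ by $(1+o(1))\lambda_0^2n^{-\kappa-2\eta}$, which is of larger order than both $n^{-1/2}$ and $n^{-\kappa-3\eta}$.

Given an estimator $T_n$, select the hypothesis whose mean is nearer to $T_n$. The two error probabilities of this test sum to at least $1-o(1)$. Hence so do the two probabilities of the event $|T_n-C^{12}|>n^{-\kappa-3\eta}$. Since $\eta$ is arbitrarily small, the second assertion follows.

If $G\ge1/2$, the second entry of $\Phi$ exceeds $\kappa$. Then Lemma 7.3 is not used, and all Lévy measures are deterministic and constant. If $H\ge G$, the formulas for $a_k$ and $b_k$ show that $b_*=0$, and that the second entry equals $\kappa$ whenever $a_*>0$. Then Lemma 7.4 is not needed, and all diffusion matrices are deterministic and constant. ∎

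## 8. Discussion

The table gives the minimax exponent for co-jump activity $r=1$. For Lévy processes, this is the largest activity at which the rate is $n^{-1/2}$.

| Volatility | Jump compensator | $(H,G)$ | $\beta=3/2$ | $\beta=2$ |
|---|---|---|---|---|
| $1/2$-Hölder | $1/2$-Hölder | $(1/2,1/2)$ | $1/2$ | $1/2$ |
| arbitrary | constant | $(0,1)$ | $7/16$ | $3/8$ |
| rough | rough | $(0.1,0.1)$ | $17/40$ | $11/30$ |
| constant | arbitrary | $(1,0)$ | $3/8$ | $1/3$ |

The principle of Papagiannouli (2020), that the co-jumps alone determine the exponent, extends to Itô semimartingales whose characteristics are $1/2$-Hölder. For rougher characteristics it can fail for every estimator. A change of volatility or intensity inside a sampling interval can then make an idiosyncratic jump look like a co-jump.

For Lévy jumps and stochastic volatility, Mancini (2017) found that the truncated realized covariance is efficient only under moderate jump activity. For bounded characteristics, Theorem 4.4 gives the jump-free limit law for every $\beta<2$ and $r<1$, provided the volatility is $1/2$-Hölder in mean square. If $r<1/2$, Lemma 5.1 shows that no regularity of the volatility is needed.

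The results have three limitations. When $\kappa\le1/2$, the upper and lower bounds match only up to an arbitrarily small power of $n$, so logarithmic factors are not identified. The optimal tuning depends on $(r,\beta,H,G)$, and we do not study adaptation. Finally, the analysis is asymptotic and assumes synchronous observations without noise; we have not examined finite-sample performance.
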